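# Batched Bandits with Heavy-Tailed Rewards and Aggregated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a batched experiment, the learner often receives only the total reward of each arm in each batch. For Gaussian rewards this loses nothing. We determine what it loses when rewards have only a bounded $(1+\varepsilon)$-th moment. With polynomially many arms, $(c_\varepsilon+o(1))(\log\log T)^2$ batches are necessary and sufficient for near-minimax regret, even under finite variance. The constant $c_\varepsilon$ is explicit and diverges as the tails become heavier. With individual rewards, by contrast, $O(\log\log T)$ batches suffice and heavier tails need fewer. For two arms we also determine the leading term of the instance-dependent batch complexity. Aggregation leaves it unchanged exactly when $1+\varepsilon$ is at least the golden ratio. Both results extend to any number of reported totals per arm.

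## 1 Introduction

A batched multi-armed bandit models an experiment whose allocation can be revised only a few times, such as a clinical trial run in cohorts. The central question is how few batches suffice to match the regret of a fully sequential experiment. For sub-Gaussian rewards and horizon $T$, the answer is of order $\log\log T$ [2, 3, 4].

Guo, Shu, Zhuo and Wang [1] asked how heavy tails change this answer. They found that heavier tails *reduce* the number of batches needed for instance-independent regret, and do not affect the number needed for instance-dependent regret.

Their algorithm needs more from each batch than its light-tailed predecessors do. The predecessors work with sample means, and the large-batch theory of adaptive experiments is formulated in terms of one summary per arm and batch [5, 6]. A robust mean estimator has to look inside the batch. It cannot do so when specimens are pooled, when revenue is recorded per campaign, or when sites release only cohort averages. This raises the question of how many batches heavy tails require when the feedback consists of totals.

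We answer this question in the following setting. There are $K$ arms, whose rewards have bounded centered moments of order $\alpha=1+\varepsilon\in(1,2]$. In each batch, the pulls of each arm are divided into at most $G$ groups, and only the total of each group is revealed. The case $G=1$ is the classical batch summary, and $G\ge T$ is the model of [1].

Table 1 summarizes the results. There $p=(1+\varepsilon)/\varepsilon$, $\kappa=\alpha-1/\alpha$, and $\lambda=(\alpha+\sqrt{\alpha^2+4/p})/2$.

**Table 1.** The first row assumes $T\ge K^2$ and $\log K\asymp\log T$. The second omits $\Delta^{-1/\varepsilon}$ and logarithmic factors, and its $o(1)$ refers to $M\to\infty$.

| | Individual rewards [1] | One total per arm | $G$ totals per arm |
|---|---|---|---|
| Batches for near-minimax regret | order $\dfrac{\log\log T}{\log p}$ | $(1+o(1))\dfrac{(\log\log T)^2}{2\log p\,\log\lambda}$ | $\Theta\Big(\log\log T+\dfrac{(\log\log T)^2}{\log(1+G)}\Big)$ |
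| Regret with $M$ batches, two arms, gap $\Delta$ | $T^{1/M}$ | $T^{\frac{1+o(1)}{\min\{1,\kappa\}M}}$ | $T^{\frac{1+o(1)}{\min\{1,G\kappa\}M}}$ |

Our main contributions are as follows.

- **A new order of batch complexity.** For every fixed $G$, near-minimax regret takes order $(\log\log T)^2$ batches, and we find the leading constant. The order $\log\log T$ is recovered if and only if $G\ge(\log T)^{\Omega(1)}$. The upper bound uses a static grid. The lower bound allows adaptive grids and holds even when the noise law is symmetric and known.
- **A phase transition in the instance-dependent setting.** To leading order, aggregation multiplies the number of batches by $\max\{1,1/(G\kappa)\}$. For $G=1$, this factor equals one exactly when $\alpha\ge(1+\sqrt5)/2$.
- **Robustness from random group sizes.** An average over a random number of rewards rarely falls in any prescribed short interval far from the mean. The sharp constants in both settings rest on this fact.

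**Remark 1.** The square arises as follows. The learner cannot lengthen its batches much until it has ruled out a single arm that is much better than the rest. Heavy tails create many false candidates for that arm. Each batch of retesting multiplies the logarithm of the reduction achieved so far by at most $\lambda$, so clearing the candidates takes order $\log\log K$ batches. This delay recurs at each of order $\log\log T$ accuracy levels.

### 1.1 Related works

Perchet et al. [2] and Gao et al. [3] established the regret–batch trade-offs for light tails, and a $\log\log T$ schedule also appears in [4]. Bubeck, Cesa-Bianchi and Lugosi [7] analyzed heavy-tailed bandits through robust estimators. Later work treats minimax policies [8], asymptotic optimality [9] and unknown tail parameters [10]. The closest work is [1], whose questions and benchmarks we adopt. That a single sample mean has only polynomial deviation bounds is well known [7, 11].

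Hirano and Porter [5] and Che and Namkoong [6] derive Gaussian limits for batched experiments with fixed numbers of arms and batches. The policies in [6] use only batch means. Our results show that the Gaussian batch complexity does not survive under a variance bound alone when the number of arms grows. Pike-Burke et al. [12] study sums of delayed bounded rewards. Lau et al. [13] allow one bit per batch under finite variance, but their bit is chosen by the protocol and their batch size is fixed. We know of no earlier bounds on the number of batches needed for low regret from totals of heavy-tailed rewards.

Several of our tools have precedents. Retesting a rapidly shrinking shortlist is an idea of Agarwal et al. [14]. Search followed by confirmation is familiar from feedback coding [15]. Lemma 1 restarts a random walk at its first visit to a set, as in renewal theory [16]. Lemma 5 adapts the truncated second-moment method of signal detection [17]. Lemma 6 is the grid argument of [1, 3].

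### 1.2 Organization

Section 2 gives the model and the basic inequality. Sections 3 and 4 present the algorithms and their guarantees, which are proved in Section 5. Section 6 states the lower bounds, and Section 7 proves them. Three lemmas are proved in the Appendix.

## 2 Preliminaries

Arm $i$ yields i.i.d. rewards with mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. An instance is *admissible* if each reward $X$ of each arm $i$ satisfies $\mathbb E|X-\mu_i|^\alpha\le1$, and all gaps are at most one. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{x_t}$, where $x_t$ is the arm pulled at time $t$.

Before each batch, a policy chooses at most $G$ groups for each arm, together with their sizes. It may use earlier feedback and private randomness. After the batch, it observes the average of each group. Batch $m$ ends at time $t_m$, with $t_0=0$ and $t_m=T$ for $m\ge M$. The grid is *static* if these times are deterministic.

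Put $r_*=(K/T)^{1/p}$ and $R_0=Tr_*$. Then $R_0$ is the minimax rate with unrestricted feedback [7, 8]. We study two quantities.

- $M^*(\rho)$ is the least number of batches with which some policy has $R_T\le\rho R_0$ on every admissible instance.
- For two arms with gap $\Delta$, $\Gamma_M=\inf\sup\Delta^{1/\varepsilon}R_T$. The infimum is over $M$-batch policies, and the supremum is over admissible instances.

Write
$$\ell_K=\log\Big(2+\frac{\log K}{\log\rho}\Big),\qquad \ell_T=\log\Big(2+\frac{\log T}{\log\rho}\Big),\qquad \chi=\min\{1,G\kappa\},$$
and note that $\kappa=(1+\alpha)/p$. For general $G$, let $\lambda$ be the positive root of
$$p(\lambda^2-\lambda)=\big(G(1+\alpha)-1\big)\lambda+1. \tag{1}$$
Then $1+G\varepsilon\le\lambda\le1+G\kappa$.

Unless stated otherwise, constants $C$ and implied constants depend only on $\varepsilon$. We assume throughout that $T$ exceeds such a constant.

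### 2.1 Averages over randomized groups

The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_j\xi_j|^\alpha\le2\sum_j\mathbb E|\xi_j|^\alpha$ for independent centered variables. Hence an average $Y$ of at least $s^{-p}$ rewards with mean $\mu$ satisfies
$$\mathbb E|Y-\mu|^\alpha\le2s^\alpha,\qquad \mathbb E|Y-\mu|\le2s. \tag{2}$$

**Definition 1.** A *randomized group of precision* $s\le1$ has size drawn uniformly from $\{n+1,\dots,2n\}$, where $n=\lceil s^{-p}\rceil$. Sizes of different groups are drawn independently. The size is at most $4s^{-p}$.

**Lemma 1.** Let $Y$ be the average of a randomized group of precision $s$. Let $w\ge s$ and $0<d\le1$. If an interval $I$ has length at most $w$ and distance at least $d$ from $\mu$, then
$$\mathbb P(Y\in I)\le52\,\frac wd\Big(\frac sd\Big)^\alpha .$$

The factor $w/d$ is the gain over Markov's inequality. It is unavailable for a fixed size $n$, because one rare reward of size $nd$ can move the average to a prescribed point.

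## 3 The Algorithms

Both algorithms test an unusually high average by asking whether later averages reproduce it accurately. Both stop when the horizon is exhausted, shortening the current batch if necessary. Such stopping only reduces regret, so we may ignore it when bounding exploration costs.

### 3.1 Instance-independent setting: screening and verification

The algorithm replaces $G$ by $\min\{G,\lceil\log K\rceil\}$ and computes $\lambda$ from this value. It proceeds in epochs, with target accuracies $r_j=r_*e^{u_j}$ given by
$$u_0=\log\frac1{r_*},\qquad u_j=\frac{1+\delta_j}{p}\,u_{j-1},\qquad 
\delta_j=\begin{cases}\frac12,&u_{j-1}>\log K,\\[2pt] \frac12(1+\ell_K/\log\lambda)^{-1/2},&\text{otherwise.}\end{cases}$$
Let $J$ be the first index with $u_J\le\log(\rho/34)$.

Within epoch $j$, write $u=u_{j-1}$, $r=r_j$ and $\delta=\delta_j$. Set
$$n=\lceil8^pe^{-u}T/K\rceil,\qquad L=\lceil p(4p+7)/\delta\rceil,$$
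$$a_k=(\lambda^{k-1}+3)u,\qquad s_k=re^{-a_k},\qquad w_k=e^{3u}s_k,\qquad K_k=\lceil Ke^{-pa_k}\rceil .$$
Let $D\ge0$ be the least integer with $K_{D+1}=1$.

**Algorithm 1 (Screen and Verify).** Start with the active set $\mathcal A=[K]$ and any leader $c\in\mathcal A$. In each epoch $j=1,\dots,J$, do the following.

1. **Screening.** In each of $2L+1$ batches, give every active arm one group of size $n$. Let $\hat\mu_i$ be the median of the averages of arm $i$. Put $\mathcal S_0=\{i\in\mathcal A\setminus\{c\}:\hat\mu_i\ge\hat\mu_c\}$.
2. **Verification.** For $k=1,\dots,D+1$:
   - Let $\mathcal Q_k$ consist of the $K_k$ arms of $\mathcal S_{k-1}$ with largest $\hat\mu_i$, or all of them if there are fewer. If $\mathcal Q_k$ is nonempty, nominate a uniformly random member.
   - If $k\le D$, use one batch to give each $i\in\mathcal Q_k$ exactly $G$ randomized groups of precision $s_k$. Call its averages $Y_{k,1},\dots,Y_{k,G}$. Put $i$ in $\mathcal S_k$ if, for all $g$,
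$$Y_{k,g}\ge\hat\mu_i-2r,\qquad |Y_{k,g}-Y_{k,1}|\le2w_k,\qquad |Y_{k,1}-Y_{k-1,1}|\le2w_{k-1}.$$
   The last condition is omitted for $k=1$.
3. **Play-off.** The finalists are $c$ and the nominees. Use $2L+1$ new batches, as in step 1, to obtain fresh medians $\tilde\mu_i$ for them. Let $c'$ maximize $\tilde\mu_i$.
4. **Elimination.** Put $\mathcal A'=\{c'\}\cup\{i\in\mathcal A:\hat\mu_i\ge\tilde\mu_{c'}-2r\}$, and continue with $(\mathcal A',c')$.

After epoch $J$, play the leader in one final batch.

A screening or play-off batch uses at most $Kn$ pulls. For $k\le D$ we have $K_k\le2Ke^{-pa_k}$. Since $r^{-p}\le n$, a verification batch uses at most $8GKn$ pulls. We fill each batch to the stated length with extra pulls of $c$, placed in its single group. This makes the grid static.

### 3.2 Instance-dependent setting: search and confirmation

Let $K=2$ and $\theta=(\mu_1-\mu_2)/2$. A *paired group* consists of one group for each arm, with a common randomized size. Its average is half the difference of the two averages. By Minkowski's inequality, (2) and Lemma 1 apply to it with mean $\theta$.

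Replace $G$ by $\min\{G,\lceil1/\kappa\rceil\}$, which leaves $\chi$ unchanged. For $M$ larger than a constant, set
$$B=\lceil M^{2/3}\rceil,\qquad Q=\lceil(2p+1)B\rceil,\qquad M_1=M-3Q-1,\qquad M_0=M_1-2B,$$
$$w=T^{1/B^2}\log^2T,\qquad \gamma=wT^{1/M_0},\qquad h=(\gamma w^{6G})^{1/(p\chi)},\qquad z=T^{1/Q}\log T .$$
Since $p\chi\le G(1+\alpha)\le3G$, we have $h\ge w^2$.

**Algorithm 2 (Search and Confirm).**

1. **Search.** Start with $n_1=1$. In batch $m\le M_1$, observe $G$ paired groups of precision $s_m=n_m^{-1/p}$. Let $y$ be the largest absolute average divided by $s_m$, and put
$$n_{m+1}=\begin{cases}\gamma n_m,&y\le w\quad\text{(fast step)},\\ wn_m,&w<y\le3h\quad\text{(slow step)},\\ n_m,&y>3h.\end{cases}$$
2. **Confirmation.** An average $Y$ from batch $m$ is an *anchor* if $hs_m\le|Y|\le1$. It is *confirmed* once $\lceil\max\{p,G\log_\gamma(T/n_m)\}\rceil$ averages from later search batches lie within $ws_m$ of it. As soon as an anchor is confirmed, commit to the arm indicated by its sign.
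3. **Reserve.** If the search ends without a confirmation, reset $n=1$ and run $3Q$ more batches. In each, observe one paired average $Y$ of precision $s=n^{-1/p}$. If $|Y|\le z^2s$, multiply $n$ by $z$. Otherwise record a vote for the sign of $Y$. Finally, commit according to the majority.

## 4 Performance Guarantees

**Theorem 1.** Let $K\ge2$, $T\ge K^2$, $G\ge1$ and $\rho\ge\log^2T$. Algorithm 1 has regret at most $\rho R_0$ on every admissible instance. Its number of batches is at most
$$\frac{\ell_K^2}{2\log p\,\log\lambda}+C\Big(\frac{\ell_K^{3/2}}{\sqrt{\log\lambda}}+\ell_T\Big).$$

**Theorem 2.** For all $G\ge1$ and $1\le M\le\log T$,
$$\Gamma_M\le(\log T)^C\;T^{\frac{1+CM^{-1/3}}{\chi M}}.$$

### 4.1 Findings and an illustrative example

Section 6 shows that both leading terms are optimal. Table 2 evaluates their coefficients for $G=1$.

**Table 2.** Leading coefficients of the batch complexity.

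| $\varepsilon$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Individual rewards: coefficient of $\log\log T$ | 1.44 | 0.91 | 0.42 | 0.22 |
| Totals: coefficient of $(\log\log T)^2$ | 0.90 | 0.86 | 1.28 | 5.55 |
| Totals: instance-dependent factor $1/\chi$ | 1 | 1.20 | 5.24 | 50.2 |

The middle row combines two effects. Heavier tails leave fewer accuracy levels to pass, which is the factor $1/\log p$ found in [1]. They also slow the verification at each level, which is the factor $1/\log\lambda$. The effects nearly cancel for moderate tails. The second dominates as $\varepsilon\to0$, when the coefficient is asymptotic to $1/(4\varepsilon\log(1/\varepsilon))$.

## 5 Upper bound analysis

### 5.1 Preliminary analysis

Fix an epoch of Algorithm 1 and condition on its initial state $(\mathcal A,c)$. We have $e^u\ge\log T\ge208$, $G\le\log T$ and $D=O(\log\log T)$. Put $\beta=e^{-(4p+7)u}$.

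A median errs by more than $y$ only if $L+1$ of its averages do. Since $8n^{-1/p}\le re^{-\delta u/p}$, (2) gives
$$\mathbb P(|\hat\mu_i-\mu_i|>y)\le(8n^{-1/p}/y)^{L+1}\le\beta(r/y)^2\qquad(y\ge r). \tag{3}$$
The same bound holds for the fresh medians, conditionally on the finalists.

Let $e_i=|\hat\mu_i-\mu_i|$, and let $\tilde e$ be the largest play-off error among the at most $D+2$ finalists. Integrating (3) gives
$$\mathbb E(e_i-r)_+\le\beta r,\qquad \mathbb E(\tilde e-r)_+\le(D+2)\beta r. \tag{4}$$
In particular, $\mathbb Ee_i\le2r$ and $\mathbb E\tilde e\le2r$.

Call arm $i$ *inflated* if $\hat\mu_i>\mu_i+3r$.

**Lemma 2.** For $1\le k\le D+1$, the probability that arm $i$ is inflated and belongs to $\mathcal S_{k-1}$ is at most $e^{-3u-pa_k}$.

*Proof.* Suppose an inflated arm is tested at stage $l$. To pass, each of its averages must exceed $\mu_i+r$.

For $l\ge2$, its first average must also lie in a previously determined interval of length $4w_{l-1}$. By Lemma 1, this has conditional probability at most $e^{4u-a_{l-1}-\alpha a_l}$. For $l=1$, (2) gives the same bound with an additional factor $e^{a_0}$. Given the first average, each other average passes independently with probability at most $e^{4u-(1+\alpha)a_l}$.

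By (1),
$$a_{l-1}+\big(G(1+\alpha)-1\big)a_l-4Gu\ \ge\ pu(\lambda^l-\lambda^{l-1})=p(a_{l+1}-a_l).$$
The arm is inflated with probability at most $\beta$. Multiplying over $l<k$ bounds the required probability by $\beta e^{a_0-p(a_k-a_1)}$. Since $a_0\le a_1=4u$, the lemma follows. ∎

Write $\mu(\mathcal A)=\max_{i\in\mathcal A}\mu_i$.

**Lemma 3.** The epoch satisfies:

- (a) $\mathbb E[\mu(\mathcal A)-\mu(\mathcal A')]\le(D+3)\beta r$.
- (b) $\mathbb E[\mu(\mathcal A)-\mu_{c'}]\le8r+\frac12e^{-u}(\mu(\mathcal A)-\mu_c)$.
- (c) $\mathbb E\sum_{i\in\mathcal A'}\Delta_i\le K(\mathbb E\Delta_{c'}+6r)$.
- (d) Its expected regret is at most $CG(L+D)\,n\big(\sum_{i\in\mathcal A}\Delta_i+K\Delta_c+Kr\big)$.

*Proof.* Let $\star$ be a best arm of $\mathcal A$.

(a) If $\star$ is eliminated, then $\hat\mu_\star<\tilde\mu_{c'}-2r$. Hence $\mu_\star-\mu_{c'}\le(e_\star-r)_++(\tilde e-r)_+$. Since $c'\in\mathcal A'$, (4) gives the claim.

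(b) Consider the event on which the following hold:

- $e_\star\le r$ and $e_c\le r$;
- every average of $\star$ tested at any stage $k$ is within $w_k$ of $\mu_\star$;
- no nominee drawn from a full list, meaning $|\mathcal Q_k|=K_k$, is inflated.

By Lemma 2, the last condition fails at stage $k$ with probability at most $Ke^{-3u-pa_k}/K_k\le e^{-3u}$. Together with (2) and (3), this shows that the event fails with probability at most $(2GD+D+3)e^{-3u}\le e^{-u}/2$.

We claim that on this event some finalist has mean at least $\mu_\star-4r$. If $\star\notin\mathcal S_0$, then $c$ qualifies. Otherwise $\star$ passes every test it takes, because $w_k\le r$. So either $\mathcal Q_{D+1}=\{\star\}$ and $\star$ is nominated, or $\star\in\mathcal S_{k-1}\setminus\mathcal Q_k$ for some $k$. In the latter case $\mathcal Q_k$ is full, and its nominee $i$ satisfies
$$\mu_i\ge\hat\mu_i-3r\ge\hat\mu_\star-3r\ge\mu_\star-4r.$$
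This proves the claim. Off the event, $c$ is still a finalist. The play-off loses at most $2\tilde e$, and (b) follows.

(c) Every $i\in\mathcal A'$ satisfies $\Delta_i\le\Delta_{c'}+\tilde e+e_i+2r$. Sum this nonnegative bound over $\mathcal A$ and take expectations.

(d) Screening and the play-off cost at most $(4L+2)n(\sum_{\mathcal A}\Delta_i+K\Delta_c)$. At stage $k$, Lemma 2 bounds the expected number of pulls that an arm $i\ne c$ receives while inflated by $e^{-pa_k}\cdot4Gs_k^{-p}\le4Gn$. Any tested arm that is not inflated has $\mu_i\ge\hat\mu_c-3r$. Thus all remaining pulls in that batch, of which there are at most $8GKn$, have gap at most $\Delta_c+e_c+3r$. Sum over the $D$ stages. ∎

### 5.2 Proof of Theorem 1

**Part I: the number of batches.** Each epoch multiplies $u$ by at most $3/4$, so $J=O(\ell_T)$. An epoch with $u>\log K$ has $D=0$ and $L=O(1)$.

The other epochs share one value of $\delta$ and satisfy
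$$D\le1+\frac{\log(\log K/u)}{\log\lambda}.$$
Over these epochs, the numerators form an arithmetic progression in $[0,\ell_K+1]$ with step $\log p-\log(1+\delta)$. Their sum is at most $(1+C\delta)\ell_K^2/(2\log p)+C\ell_K$. There are $O(\ell_K)$ such epochs, each with $4L+2=O(1/\delta)$ further batches. The total $M$ therefore satisfies
$$M\le\frac{\ell_K^2}{2\log p\log\lambda}+C\Big(\frac{\delta\ell_K^2}{\log\lambda}+\frac{\ell_K}\delta+\ell_T\Big).$$
Our choice of $\delta$ gives the stated bound. If $G$ was reduced to $\lceil\log K\rceil$, then $\ell_K=O(\log\lambda)$. In that case $M=O(\ell_T)$, so the bound also holds for the original $G$.

**Part II: the regret.** Let $(\mathcal A_j,c_j)$ be the state after epoch $j$. We have $r_0=1$ and $e^{-u_{j-1}}r_{j-1}=r_*\le r_j$. Lemma 3(b) and induction give $\mathbb E[\mu(\mathcal A_j)-\mu_{c_j}]\le16r_j$.

In every epoch $\beta r\le r_*/\log^2T$. Since $M=O((\log\log T)^2)$, the losses in Lemma 3(a) sum to at most $r_*$. With Lemma 3(c), we obtain
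$$\mathbb E\Delta_{c_j}\le17r_j,\qquad \mathbb E\sum_{i\in\mathcal A_j}\Delta_i\le23Kr_j .$$
In epoch $j$ we have $Knr_{j-1}\le CR_0$. By Lemma 3(d), all epochs together cost at most $CGMR_0\le\frac12R_0\log^2T\le\rho R_0/2$. The final batch costs at most $17Tr_J\le\rho R_0/2$. ∎

### 5.3 Proof of Theorem 2

For bounded $M$, the claim follows from $\Gamma_M\le T$ by enlarging $C$. Otherwise use Algorithm 2, which has at most $M$ batches. By symmetry assume $0<\theta\le1/2$. Put $x_m=\theta/s_m$, so that $x_m^p=n_m\theta^p$. Recall that $G=O(1)$ and $w\ge M\log T$.

**Part I: the cost of searching.** Condition on $x_m=x$. We bound the expected increase of $x^p$.

If $x\le2w$, a fast step adds at most $\gamma(2w)^p\le(2wh)^p$. If $x>2w$, a fast step requires all $G$ averages to lie in $[-ws_m,ws_m]$, an interval at distance at least $\theta/2$ from $\theta$. By Lemma 1, this has probability at most $Cw^Gx^{-p\chi}$. Its expected contribution is then at most
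$$C\gamma w^Gx^{p(1-\chi)}=Cw^{-5G}h^{p\chi}x^{p(1-\chi)}\le(h^p+x^p)/M .$$

If $x\le6h$, a slow step adds at most $w(6h)^p$. If $x>6h$, a slow step requires an error of at least $\theta/2$. By (2), this has probability at most $4/x\le w^{-2}$, so its expected contribution is at most $x^p/M$.

Hence $\mathbb Ex_{m+1}^p\le(1+2/M)\mathbb Ex_m^p+C(wh)^p$, which gives $\mathbb Ex_m^p\le CM(wh)^p$. Batch $m$ costs at most $8G\theta n_m$. The search therefore costs at most $CM^2(wh)^p\theta^{1-p}$.

**Part II: false confirmations.** Condition on the history through batch $m$, and suppose this batch contains a negative anchor. Its window has length $2ws_m$. The window's distance from $\theta$ is at least $\max\{\theta,hs_m/2\}$, a number at most one. Later groups have precision at most $s_m$. By Lemma 1, each later average hits the window with conditional probability at most $Cw\max\{x_m,h\}^{-1-\alpha}$.

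Let $k$ be the required number of hits. We have $k\ge p$, $\gamma^{-k/G}\le n_m/T$ and $h^{1+\alpha}\ge\gamma^{1/G}w^6$. The probability of confirmation is therefore at most
$$\big(CGMw\max\{x_m,h\}^{-1-\alpha}\big)^k\le\gamma^{-k/G}\Big(\frac h{x_m}\Big)^p\le\frac{h^p}{T\theta^p}.$$
There are at most $GM$ anchors, and a wrong commitment costs at most $2\theta T$. The contribution to the regret is at most $CMh^p\theta^{1-p}$.

**Part III: the reserve is rarely reached.** Call a search batch *faulty* if one of its averages errs by more than $ws_m/2$, and *sound* otherwise. By (2), the probability of at least $B$ faulty batches is at most $(4GM/w)^B\le T^{-1/B}$.

Suppose fewer than $B$ batches are faulty and the reserve is reached. Then $n_m<T$ throughout the search. Sound batches are of three types.

1. If $x_m\le w/2$, the step is fast.
2. If $w/2<x_m\le2h$, then $n_m$ grows by a factor of at least $w$. There are at most $1+p\log(4h)/\log w=O(M^{1/3})$ such batches.
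3. If $x_m>2h$, all averages of the batch are anchors. Every average from a later sound batch lies in their windows.

If batch $m$ is the first of type 3, at most $\log_\gamma n_m$ batches of type 1 precede it. Its anchors are confirmed after $\log_\gamma(T/n_m)+O(1)$ further sound batches. If there is no batch of type 3, there are at most $1+\log_\gamma T$ of type 1.

In either case, the number of search batches is at most
$$B+\log_\gamma T+O(M^{1/3})<M_0+2B=M_1.$$
This contradicts reaching the reserve. So the reserve is reached with probability at most $T^{-1/B}$.

**Part IV: the cost of the reserve.** Condition on reaching it, and again write $x=\theta/s$. An error larger than $z^2s$ has probability at most $2z^{-2}$. Such an error is necessary for a wrong vote, and for an increase of $n$ when $x>2z^2$. Thus
$$\mathbb Ex_{m+1}^p\le(1+2/z)\mathbb Ex_m^p+z(2z^2)^p .$$
Since $z\ge M$, the reserve batches cost at most $CM^2z^{2p+1}\theta^{1-p}$. Here $z^{2p+1}\le T^{1/B}(\log T)^{2p+1}$, and Part III cancels the factor $T^{1/B}$.

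Unless the horizon is exhausted, $n$ increases at most $Q$ times, so there are at least $2Q$ votes. A wrong commitment then needs $Q$ wrong votes. This has probability at most $2^{3Q}(2z^{-2})^Q\le1/T$, and so adds at most one to the regret.

Adding the contributions gives $\theta^{p-1}R_T\le(\log T)^C(wh)^p$. Finally,
$$(wh)^p=w^{O(1)}T^{1/(\chi M_0)},\qquad M_0=M-O(M^{2/3}),\qquad B^{-2}\le M^{-4/3}.$$
Since $p-1=1/\varepsilon$, the theorem follows. ∎

## 6 Lower Bounds

The following bounds allow randomized policies and adaptive grids.

**Theorem 3.** Under the conditions of Theorem 1, $M^*(\rho)\ge\ell_T/C$ and
$$M^*(\rho)\ge\frac{\ell_K^2}{2\log p\,\log\lambda}-C\ell_K\Big(1+\frac{\log(2+\ell_K)}{\log\lambda}\Big).$$

**Corollary 1.** Under the same conditions,
$$M^*(\rho)=\Theta\Big(\ell_T+\frac{\ell_K^2}{\log(1+G)}\Big).$$
If $G$ is fixed, $\log K\asymp\log T$, and $\rho=(\log T)^A$ for a fixed $A\ge2$, then
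$$M^*(\rho)=(1+o(1))\frac{(\log\log T)^2}{2\log p\,\log\lambda}.$$

*Proof.* By the arithmetic–geometric mean inequality, the error terms in Theorems 1 and 3 are at most half the main term plus $C\ell_T$. Combine this with $M^*\ge\ell_T/C$ and $\log\lambda\asymp\log(1+G)$. For the second claim, both $\ell_K$ and $\ell_T$ are asymptotic to $\log\log T$. ∎

**Theorem 4.** For all $G\ge1$ and $1\le M\le\log T$,
$$\Gamma_M\ge(\log T)^{-C}\;T^{\frac1{1+\chi(M-1)}}.$$

Taking logarithms in Theorems 2 and 4 gives the following.

**Corollary 2.** Suppose $\log\log T\ll\log\rho\ll\log T$. The least $M$ with $\Gamma_M\le\rho$ is
$$(1+o(1))\max\Big\{1,\frac1{G(\alpha-1/\alpha)}\Big\}\frac{\log T}{\log\rho}.$$

## 7 Lower bound analysis

### 7.1 The hard instances

The policy chooses its group sizes adaptively, so we need one noise law that is hard at every size.

**Lemma 4.** There are a symmetric variable $\xi$, a scale $\sigma=(C\log T)^{-1/\alpha}\le1$ and a constant $C_1\ge1$ with the following properties.

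- (a) Every instance with rewards $\mu_i+\sigma\xi$ and gaps at most one has an admissible counterpart with the same means, on which the regret of any policy differs by at most one.
- (b) Let $f_n$ be the density of an average of $n$ copies of $\sigma\xi$. It is positive. For $\Delta>0$, put $x=\max\{1,\Delta n^{1/p}/\sigma\}$. Then, for all $y$ and $|\theta|\le2\Delta$,
$$\frac{f_n(y-\theta)}{f_n(y)}\le C_1x^{1+\alpha},\qquad \frac1\Delta\int_\Delta^{2\Delta}\frac{f_n(y-t)}{f_n(y)}\,dt\le C_1x^\alpha .$$

We also use a bound that holds even when individual rewards are observed.

**Lemma 6** is stated next, out of numerical order, because both proofs below use it. Let $K=T_0\le T_1\le\dots\le T_M=T$. For every $M$-batch policy, there are an index $m$ and an admissible instance with a unique optimal arm such that all other gaps equal $\Delta=\frac12(K/(4T_{m-1}))^{1/p}$ and $R_T\ge\Delta T_m/(4M)$.

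### 7.2 Analysis for the instance-independent case

Fix an $M$-batch policy with worst-case regret at most $\rho R_0$. Its regret on the instances of Lemma 4(a) is at most $2\rho R_0$. Let $\mathbb P_0$ refer to the instance with all means zero. Define $H$ by
$$e^H=48\cdot2^p\rho M\sigma^{-p}C_1^{MG},$$
so that $H\le CMG\log\rho$. The next lemma quantifies the delay at one accuracy level.

**Lemma 5.** Let $u\le\frac12\log K$ and $0<u'\le u/p-2H$. Put $D=\lfloor\log_\lambda(\log K/(2u))\rfloor$. For every $m\ge0$, the event
$$E=\{t_m\le Te^{-u},\ t_{m+D+1}>Te^{-u'}\}$$
satisfies $\mathbb P_0(E)\le1/(2M)$.

*Proof.* Put $\Delta=r_*e^{(u-H)/p}$ and $b=Te^{-u'}$. The assumptions give
$$\Delta\le\tfrac12,\qquad \Delta b\ge e^HR_0,\qquad \sqrt K\ge e^u\ge e^H. \tag{5}$$

Let $\mathcal F_k$ be generated by the policy's random seed and the first $k$ batches. The allocation of batch $k+1$ is $\mathcal F_k$-measurable. Under $\mathbb P_i$, let the mean of arm $i$ be uniform on $[\Delta,2\Delta]$, with all other means zero. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal F_k$ is
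$$Z_{k,i}=\frac1\Delta\int_\Delta^{2\Delta}\prod\frac{f_n(Y-\theta)}{f_n(Y)}\,d\theta .$$
The product runs over the groups of arm $i$ so far, with sizes $n$ and averages $Y$.

*Step 1: bounding the likelihood ratios.* Put $N=(\sigma/\Delta)^p$ and $g_k=u\lambda^k$. Assign the cap $N$ to each of the first $m$ batches, and the cap $Ne^{g_{k-1}}$ to batch $m+k$. Suppose the number of pulls of arm $i$ respects the cap in every batch through $m+k$. We claim that
$$Z_{m+k,i}\le z_k:=C_1^{MG}e^{g_k-u}. \tag{6}$$

Through batch $m$, each group contributes at most $C_1$ by Lemma 4(b). So $z_0$ bounds the ratio at any time up to $m$ at which the caps have been respected.

For $k\ge1$, apply the integral bound of Lemma 4(b) to one group of batch $m+k$, and the pointwise bound to all other groups. Missing groups only improve the resulting bound. This gives
$$\log Z_{m+k,i}\le MG\log C_1+\frac{G(1+\alpha)}p\sum_{l=0}^{k-1}g_l-\frac{g_{k-1}}p .$$
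By (1), $p(g_{l+1}-g_l)=(G(1+\alpha)-1)g_l+g_{l-1}$. Summing over $0\le l<k$ shows that the last two terms total at most $g_k-g_0$. This proves (6). Note that $z_0\le\dots\le z_D\le\sqrt K$.

*Step 2: stopping each ratio separately.* Let $\tau=\min\{k:t_{k+1}>b\}$, which is at most $M-1$. Let $\tau_i$ be the minimum of $\tau$, $m+D$, and the first $k$ such that arm $i$ exceeds its cap in batch $k+1$. These are stopping times. Put $W_i=Z_{\tau_i,i}$. Then $0\le W_i\le\sqrt K$ and $\mathbb E_0W_i=1$.

Given $\mathcal F_k$, the next observations of different arms are independent. The stopped martingales are therefore orthogonal, and the $W_i$ are uncorrelated. Each has variance at most $\sqrt K$. Chebyshev's inequality gives
$$\mathbb P_0\Big(\sum_iW_i<\tfrac34K\Big)\le\frac{16}{\sqrt K}. \tag{7}$$

*Step 3: arms that exceed a cap carry little weight.* On $E$ we have $m\le\tau\le m+D$. An arm with $\tau_i<\tau$ then exceeds its cap in batch $\tau_i+1$.

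At most $Te^{-u}/N$ arms first do so in the first $m$ batches, and each has $W_i\le z_0$. At most $T/(Ne^{g_{k-1}})$ arms first do so in batch $m+k$, and each has $W_i\le z_{k-1}$. Each of these at most $M$ classes has total weight at most
$$\frac{Te^{-u}}N\,C_1^{MG}=Ke^{-H}\sigma^{-p}C_1^{MG}\le\frac K{4M}.$$
Hence, on $E'=E\cap\{\sum_iW_i\ge3K/4\}$, the arms with $\tau_i=\tau$ have total weight at least $K/2$.

*Step 4: changing measure.* Let $N_i$ count the pulls of arm $i$ through batch $\tau+1$. The event $E'$ and the counts $N_i$ are $\mathcal F_\tau$-measurable, and $\sum_iN_i=t_{\tau+1}>b$. Averaging the regret over the $\mathbb P_i$ gives
$$2\rho R_0\ge\frac\Delta K\,\mathbb E_0\Big[\mathbf 1_{E'}\sum_{i:\tau_i=\tau}W_i(t_{\tau+1}-N_i)\Big]\ge\frac{\Delta b}K\Big(\frac K2-\sqrt K\Big)\mathbb P_0(E').$$
By (5), $\mathbb P_0(E')\le8\rho e^{-H}$. Adding (7), we get $\mathbb P_0(E)\le24\rho e^{-H}\le1/(2M)$. ∎

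**Proof of Theorem 3.** Put $u_j=\frac12p^{-j}\log K-4H$. Since $p\ge2$, we have $u_{j+1}\le u_j/p-2H$. Let $J$ be the largest index with $u_J>0$, or zero if there is none.

For $j<J$, let $D_j$ be the delay in Lemma 5 for $(u,u')=(u_j,u_{j+1})$. Then $D_j+1\ge j\log p/\log\lambda$. Put $m_0=0$ and $m_{j+1}=m_j+D_j+1$.

Suppose $m_J\ge M$, and let $j'\le M$ be the first index with $m_{j'}\ge M$. The inequality $t_{m_j}\le Te^{-u_j}$ always holds for $j=0$ and always fails for $j=j'$. So one of $j'$ events from Lemma 5 must occur. Their probabilities sum to at most $1/2$, a contradiction. Thus
$$M>m_J\ge\frac{J(J-1)\log p}{2\log\lambda}.$$

The definition of $J$ gives $p^{J+1}\ge\log K/(8H)$, and hence $J\log p\ge\ell_K-C\log(2MG)$. It follows that
$$M\ge\frac{\ell_K^2-C\ell_K\log(2MG)}{2\log p\log\lambda}.$$
We may assume $M=O(\ell_K^2)$, since otherwise the claimed bound already holds. Also $\log(2G)=O(\log\lambda)$. This proves the second inequality of the theorem.

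For the first, apply Lemma 6 with $T_m=K(T/K)^{(1-p^{-m})/(1-p^{-M})}$. It gives
$$\rho R_0\ge\frac K{16M}\Big(\frac TK\Big)^{\frac1{\alpha(1-p^{-M})}}\ge\frac{R_0}{16M}\,T^{p^{-M}/4}.$$
Thus $\log T\le4p^M\log(16M\rho)$, which implies $\ell_T\le CM$. ∎

### 7.3 Analysis for the instance-dependent case

**Proof of Theorem 4.** Lemma 6 with $T_m=2(T/2)^{m/M}$ gives $\Gamma_M\ge T^{1/M}/(CM)$. This proves the theorem when $\chi=1$.

Suppose $\chi=G\kappa<1$. Use the noise of Lemma 4, with means $(0,-\frac12)$ under $\mathbb P_-$ and $(0,\frac12)$ under $\mathbb P_+$. Let $R\ge1$ bound the policy's regret on both instances.

Let $E$ be the event that arm 2 is pulled at most $4R$ times. It is determined before the last batch, and Markov's inequality gives $\mathbb P_-(E)\ge1/2$. On $E$, each group of arm 2 contributes at most $C_1(4R\sigma^{-p})^\kappa$ to $d\mathbb P_-/d\mathbb P_+$, by Lemma 4(b). At most $G(M-1)$ such groups precede the last batch. Therefore
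$$R\ge\frac{T-4R}2\,\mathbb P_+(E),\qquad \mathbb P_+(E)\ge\tfrac12(CR\sigma^{-p})^{-\chi(M-1)} .$$
So either $R\ge T/8$ or $T\le8R(CR\sigma^{-p})^{\chi(M-1)}$. In both cases,
$$R\ge\sigma^p\,T^{1/(1+\chi(M-1))}/C.$$
By Lemma 4(a), the same lower bound holds for $2^{1/\varepsilon}\Gamma_M+1$. The additive one is absorbed because $\Gamma_M\ge1/(C\log T)$. ∎

## 8 Conclusion

The effect of heavy tails on batch complexity depends on what a batch reports. With a bounded number of totals per arm and polynomially many arms, near-minimax regret takes order $(\log\log T)^2$ batches. Sufficiently heavy tails increase the number of batches under both regret criteria.

Our lower bounds concern totals of raw rewards, and do not apply when each reward can be clipped before summation. The exact regret exponents for a fixed $M$ remain open, as does the instance-dependent problem with many arms.

## Appendix A. Proof of Lemmas

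### A.1 Proof of Lemma 1

By translation and reflection, assume $\mu=0$ and $I=[y,y+w]$ with $y\ge d$. Let $S_k$ be the partial sums of the rewards. Call $k\in(n,2n]$ a *visit* if $S_k/k\in I$. Then $\mathbb P(Y\in I)$ is the expected number of visits divided by $n$.

A visit requires $\max_{k\le2n}|S_k|\ge ny$. By Doob's inequality and the von Bahr–Esseen inequality, this has probability at most $4n/(ny)^\alpha\le4(s/d)^\alpha$.

Let $\tau$ be the first visit. If $\tau+j$ is also a visit, then
$$S_{\tau+j}-S_\tau\ge(\tau+j)y-\tau(y+w)\ge jy-2nw .$$
For $j\ge4nw/y$, the right side is at least $jy/2$. The increments after $\tau$ are independent of the past, so by (2) this has conditional probability at most $4j^{-1/p}/y$.

We have $\sum_{j\le n}j^{-1/p}\le2ns\le2nw$ and $nw\ge1\ge d$. Given a first visit, the expected number of visits is therefore at most
$$1+\frac{4nw}y+\frac{8nw}y\le\frac{13nw}d .$$
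Multiplying by $4(s/d)^\alpha/n$ proves the lemma. ∎

### A.2 Proof of Lemma 4

We construct a symmetric $\xi$ with density $f$ such that
$$f(y)\asymp(1+|y|)^{-1-\alpha},\qquad n^{-1/\alpha}(\xi_1+\dots+\xi_n)\overset d=\xi+\zeta_n, \tag{8}$$
where $\zeta_n$ is independent of $\xi$.

For $\alpha<2$, take a symmetric $\alpha$-stable variable and $\zeta_n=0$. Its density is positive, continuous and asymptotic to a constant multiple of $|y|^{-1-\alpha}$ [19].

For $\alpha=2$, take a standard Gaussian plus an independent compound Poisson variable with jump intensity $|y|^{-3}\mathbf 1\{|y|\ge1\}$. The number of jumps is Poisson with mean one. The case of one jump gives the lower bound on $f$. Given $k$ jumps, one of the $k+1$ summands has magnitude at least $|y|/(k+1)$, so the density at $y$ is at most $C(k+1)^4(1+|y|)^{-3}$. Averaging over $k$ gives the upper bound.

In this case the normalized sum in (8) has a standard Gaussian part and jump intensity $|y|^{-3}\mathbf 1\{|y|\ge n^{-1/2}\}$. Let $\zeta_n$ collect its jumps of magnitude less than one.

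(a) Replace $\xi$ by $\xi\mathbf 1\{|\xi|\le T^3\}$. This variable is centered, and its $\alpha$-th absolute moment is at most $C\log T=\sigma^{-\alpha}$. Couple the two runs using the same $T$ noise variables. They differ with probability at most $CT^{-2}$, so their regrets differ by at most one.

(b) The first relation in (8) gives $f(y-t)\le C(1+|t|)^{1+\alpha}f(y)$. We also have
$$\frac1v\int_v^{2v}f(y-t)\,dt\le C\max\{1,v\}^\alpha f(y)\qquad(v>0).$$
Indeed, if $v\le1$ or $|y|\ge4v$, the integrand is at most $Cf(y)$. Otherwise the left side is at most $1/v$, while $f(y)\ge v^{-1-\alpha}/C$.

Both inequalities are preserved by convolution with the law of $\zeta_n$. The average noise is distributed as $\sigma n^{-1/p}(\xi+\zeta_n)$, so rescaling proves (b). ∎

### A.3 Proof of Lemma 6

Run the policy with all rewards equal to zero. Its allocations then depend only on its seed. The first index $m\ge1$ with $t_m\ge T_m$ also satisfies $t_{m-1}\le T_{m-1}$. Fix a value of $m$ that occurs with probability at least $1/M$.

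Put $q=K/(4T_{m-1})$. In instance $i$, arm $i$ pays $\frac12q^{-1/\alpha}$ with probability $q$, and all other rewards are zero. The reward of arm $i$ has $L^\alpha$ norm $1/2$ and mean $\Delta$, so the instance is admissible.

Fix a seed giving the chosen $m$. Let $A_i$ and $B_i$ count the pulls of arm $i$ in the zero run through batches $m-1$ and $m$, respectively. With probability at least $1-qA_i$, the run on instance $i$ makes the same allocations through batch $m$. Its conditional regret is therefore at least $\Delta t_m(1-qA_i-B_i/t_m)$.

The average of this bound over $i$ is at least $\Delta t_m(1-\frac14-\frac1K)\ge\Delta T_m/4$. Averaging over the seed proves the lemma. ∎
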